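# Masked Neural Causal Models Without the Acyclicity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked neural causal models (NCMs) bound an interventional query over a Markov equivalence class by searching over acyclic masks, although the models are also defined for cyclic ones. We determine what the acyclicity constraint excludes. We keep only the skeleton of the CPDAG and require the structural equations to have a unique solution. For almost every observational distribution, on any finite domains, each such model that fits the data remains solvable under all interventions and obeys every directed edge of the CPDAG. For binary variables we classify these models: the only possible cycles come from choosing a DAG in the equivalence class adaptively, as values are generated. This yields an exact graphical criterion for when acyclicity is redundant, and dynamic programs for the sharp bounds without it. These bounds can be nearly $[0,1]$ while all DAGs in the class nearly agree.

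## 1 Introduction

Observational data usually determine a causal graph only up to its Markov equivalence class (MEC), represented by a completed partially directed acyclic graph (CPDAG). Ejaz, Pan, Yang and Bareinboim [5] bound causal effects over this class with *masked NCMs*, in which a learnable mask decides what each mechanism may read. Their constraints make the mask acyclic and consistent with the CPDAG. Yet their synchronous valuation is defined for cyclic masks too, and their feed-forward implementation gives positive weight to both directions of each undirected edge. This raises a question: which causal explanations of the data appear when the mask is allowed to stay cyclic?

Consider three interacting genes $X,Y,Z$ whose CPDAG is an undirected triangle. Suppose $X$ regulates $Y$ when $Z$ is off, and $Y$ regulates $X$ when $Z$ is on. This system needs a cyclic mask, but it has a unique equilibrium and can fit any positive distribution. Its response to an intervention can be far from that of all six DAGs. In Sec. 5, the DAGs all predict $0.5$, whereas two such systems predict $0.015$ and $0.985$. One might expect more elaborate loops to add many further possibilities. For generic binary data, we show that nested switches of this kind are the only ones.

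We make three contributions.

1. For arbitrary finite domains, we show that a generic distribution confines feedback to the undirected part of the CPDAG. Identified queries stay identified (Thm. 1).
2. For binary variables, we classify the cyclic models that fit a generic distribution (Thm. 2). For arbitrary finite domains, we characterize the CPDAGs on which acyclicity can be dropped without changing any bound (Thm. 3).
3. We compute the sharp bounds for binary variables: for one treatment in any CPDAG, and in polynomial time for any number of treatments in an undirected CPDAG (Thm. 4).

All proofs are in Appendix A.

## 2 Background and Problem Statement

### 2.1 Related work

**Bounds over equivalence classes.** IDA and its extensions list the effects attained by the DAGs in an MEC [11, 14, 8], and Perković characterizes when these agree [17]. Continuous optimization can replace enumeration [16, 5]. All these methods assume one acyclic graph.

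**Cyclic causal models.** Unique solvability gives a product formula for the observational distribution [6]. It implies neither the d-separation property [15] nor solvability after an intervention [3]. The closest result to Thm. 1 is that of Mooij and Claassen [13], who show that constraint-based discovery remains correct with cycles. They assume that every subsystem is uniquely solvable and that the data are $\sigma$-faithful to the cyclic graph. We derive the first property and do not need the second. Recent identification results for cyclic models concern linear equations [4].

**Context-dependent order.** Orders that depend on values are familiar from staged trees [7]. Lewbel [10] showed that a uniquely solvable two-equation system with a binary outcome is triangular, in a direction that may vary across individuals. With three variables, consistent systems with no causal order exist [2]. Wang, Chen and Wang [19] show that consistent processes never activate all edges of a chordless cycle, although cycles with chords can be active. Thm. 2 shows that a generic observational distribution rules out these unordered systems, for any number of binary variables.

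### 2.2 Preliminaries

**Notation.** The variables $\mathbf V=(V_1,\dots,V_n)$ have domains $\{0,\dots,q_i-1\}$, with $q_i\ge2$. We identify variables with their indices. For a CPDAG $\mathcal E$, let $[\mathcal E]$ be its set of DAGs. Let $\mathcal P(\mathcal E)$ be the positive distributions that factorize over them, parameterized by the probability tables of a fixed $\mathcal G^*\in[\mathcal E]$. In a query $P(\mathbf y_{\mathbf x})$, the sets $\mathbf X$ and $\mathbf Y$ are disjoint.

**Markov equivalence classes.** Variables joined by an undirected edge are *siblings*. The connected components under these edges are the *chain components*. We use three standard facts.

- **(F1)** [1] $\mathcal E$ has no partially directed cycle. Each chain component $\tau$ is chordal, and its vertices share the same parents $\mathrm{Pa}(\tau)$. The members of $[\mathcal E]$ are obtained by orienting each component without directed cycles or unshielded colliders.
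- **(F2)** [18] Any ordered clique of $\tau$ can begin a topological order of such an orientation, by maximum cardinality search.
- **(F3)** [12] The directed edges of $\mathcal E$ are obtained by orienting the unshielded colliders and then repeatedly applying Meek's rules R1–R3, recalled in App. A.2.

**Masked NCMs [5].** A masked NCM $\mathcal N$ has independent noises $U_i$, a mask $\mathbf m$, and neural mechanisms $f_i(\mathbf v_{-i},u_i)$ that ignore $v_j$ whenever $m_{ji}=0$. Its *synchronous valuation* updates all variables simultaneously, holding the noise fixed. A *response* of $V_i$ is a function that equals $f_i(\cdot,U_i)$ with positive probability. Neural mechanisms can realize any distribution over responses [20, Lemmas 4–5].

The *CPDAG bounds* on a query are its extreme values over $[\mathcal E]$. In [5, Def. 5, Thm. 3] they are recovered by imposing four constraints on the mask: acyclicity, non-colliders, directed edges and non-adjacencies. We retain only the last.

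**Definition 1 (Feedback models and bounds).** *A masked NCM $\mathcal N$ is a* feedback model *for $\mathcal E$ if*

- *$m_{ij}=m_{ji}=0$ whenever $i,j$ are non-adjacent in $\mathcal E$, and*
- *the equations $v_i=f_i(\mathbf v_{-i},U_i)$ almost surely have exactly one solution.*

*Its* law *is the distribution of this solution. We define $P^{\mathcal N}(\mathbf y_{\mathbf x})$ likewise when the intervened equations are uniquely solvable. The* feedback bounds *are the extreme values of $P^{\mathcal N}(\mathbf y_{\mathbf x})$ over feedback models with law $P$.*

The second condition holds whenever the synchronous valuation converges to a limit independent of its initialization. The feedback bounds contain the CPDAG bounds.

We call $P\in\mathcal P(\mathcal E)$ *generic* if it avoids a closed set of measure zero, defined in App. A.1. This set depends only on $\mathcal E$ and the domains. No genericity is assumed of the models that fit $P$.

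## 3 The Structure of Feedback Models

### 3.1 Arbitrary finite domains

Def. 1 makes no use of the orientations in $\mathcal E$. Fitting the data enforces them anyway.

**Theorem 1 (Feedback stays inside chain components).** *Let $P$ be generic. Every feedback model $\mathcal N$ with law $P$ has the following properties.*

*(a) It is uniquely solvable under every intervention.*

*(b) If $i\to j$ in $\mathcal E$, no response of $V_i$ depends on $v_j$.*

*(c) Consider the paths from $\mathbf X$ to $\mathbf Y$ that meet $\mathbf X$ only at their start and have no edge pointing backward. If none begins with an undirected edge, then $P^{\mathcal N}(\mathbf y_{\mathbf x})$ equals the value given by every DAG in $[\mathcal E]$.*

*Moreover, every query takes only finitely many values over these models.*

The condition in (c) is the complete criterion for identification from a CPDAG [17]. Thus feedback generically destroys no identification.

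The proof shows that if one collection of responses fits a generic $P$, then affine combinations of those responses fit all of $\mathcal P(\mathcal E)$. Near the uniform distribution, unique solvability then becomes a family of orthogonality relations, from which Meek's rules follow.

### 3.2 Binary variables

We next describe what can happen inside a chain component.

**Definition 2 (Adaptive mask).** *An* adaptive mask *assigns to each assignment $\mathbf v$ a DAG $\mathcal G(\mathbf v)\in[\mathcal E]$, whose parent sets $\mathrm{Pa}_i(\mathbf v)$ satisfy*
$$\mathbf v'\text{ agrees with }\mathbf v\text{ on }\mathrm{Pa}_i(\mathbf v)\quad\Longrightarrow\quad \mathrm{Pa}_i(\mathbf v')=\mathrm{Pa}_i(\mathbf v).\tag{1}$$

In words, the values that a variable reads determine which variables it reads. The gene switch of Sec. 1 is an example.

**Theorem 2 (Classification).** *Suppose every endpoint of an undirected edge is binary, and let $P$ be generic. For every feedback model $\mathcal N$ with law $P$, there is an adaptive mask such that:*

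*(a) each response of $V_i$ has the same value at $\mathbf v'$ as at $\mathbf v$ whenever these agree on $\mathrm{Pa}_i(\mathbf v)$;*

*(b) the synchronous valuation almost surely reaches the solution within $n$ steps, from any initialization and under any intervention;*

*(c) for every $\mathbf v$ consistent with $\mathbf x$,*
$$P^{\mathcal N}(\mathbf v_{\mathbf x})=\prod_{i\notin\mathbf X}P\big(v_i\mid \mathbf v_{\mathrm{Pa}_i(\mathbf v)}\big).\tag{2}$$

*Conversely, for any finite domains and any $P\in\mathcal P(\mathcal E)$, every adaptive mask arises in this way from a feedback model with law $P$.*

So the three discarded constraints hold automatically at each assignment $\mathbf v$. Imposing them on a fixed mask adds exactly one assumption: that the same DAG is used at all assignments.

### 3.3 When acyclicity is redundant

**Theorem 3 (Redundancy criterion).** *For arbitrary finite domains, the following are equivalent.*

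*(i) The feedback and CPDAG bounds coincide for every query and every generic $P$.*

*(ii) Every chain component with more than one vertex is a tree of binary variables and has no parents.*

*If (ii) fails, the bounds differ for a single-treatment query on a nonempty open subset of $\mathcal P(\mathcal E)$. This remains true if acyclicity is the only constraint dropped.*

For instance, acyclicity is redundant on an undirected binary chain, but not on an undirected triangle.

## 4 Computing the Feedback Bounds

We state the recursions for upper bounds. Replacing each maximum by a minimum gives the lower bounds.

### 4.1 One treatment

Let $X$ lie in the chain component $\tau$. For a clique $\mathbf C$ of siblings of $X$, possibly empty, and an assignment $\mathbf c$ to $\mathrm{Pa}(\tau)\cup\mathbf C$, define
$$W(\mathbf c)=\max\Big\{P(\mathbf y\mid x,\mathbf c),\ \max_Z\sum_zP(z\mid\mathbf c)\,W(\mathbf c,z)\Big\}.\tag{3}$$
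Here $Z$ ranges over the siblings of $X$ outside $\mathbf C$ that are adjacent to all of $\mathbf C$.

This is an optimal stopping problem: reveal siblings one at a time, then stop and adjust for those revealed. IDA [11] corresponds to choosing $\mathbf C$ before seeing any values.

### 4.2 Joint interventions

A *region* is a nonempty connected subset $R$ of a chain component $\tau$ whose boundary $\partial R$ in $\tau$ is a clique. An *entry* of $R$ is a vertex of $R$ adjacent to all of $\partial R$. Every region has an entry (App. A.5).

Let $\mathcal E$ be undirected, and let $\mathbf s$ be an assignment to $\partial R$. Put $w_r(v_r\mid\mathbf s)=\mathbf 1[v_r=x_r]$ if $r\in\mathbf X$, and $w_r(v_r\mid\mathbf s)=P(v_r\mid\mathbf s)$ otherwise. For $r\in\mathbf Y$, multiply this weight by $\mathbf 1[v_r=y_r]$. Define
$$B(R,\mathbf s)=\max_{r\text{ entry of }R}\ \sum_{v_r}w_r(v_r\mid\mathbf s)\prod_{R'}B\big(R',(\mathbf s,v_r)_{\partial R'}\big),\tag{4}$$
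where $R'$ ranges over the connected components of $R\setminus\{r\}$. This adapts the root-picking recursion used to count DAGs in an MEC [9].

**Theorem 4 (Sharp feedback bounds).** *Under the hypotheses of Thm. 2:*

*(a) The upper feedback bound on $P(\mathbf y_x)$ is $\sum_{\mathbf c}P(\mathbf c)W(\mathbf c)$, summed over assignments to $\mathrm{Pa}(\tau)$.*

*(b) If $\mathcal E$ is undirected, the upper feedback bound on $P(\mathbf y_{\mathbf x})$ is $\prod_\tau B(\tau,\emptyset)$. It is computable in $3^\omega\,\mathrm{poly}(n)$ arithmetic operations, where $\omega$ is the largest clique size.*

The probability tables have at least $2^{\omega-1}$ entries, so the cost in (b) is polynomial in the input size.

### 4.3 Approximate fit

A trained model fits $P$ only approximately. Small errors create no new explanations.

**Proposition 1 (Stability).** *For generic $P$ there are $\varepsilon,L>0$ with the following property. If a feedback model has a law at total variation distance $\delta\le\varepsilon$ from $P$, then all its interventional probabilities are defined. They lie within $L\delta$ of those of a feedback model with law $P$.*

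## 5 Examples

**Example 1: the gap can be almost maximal.** Let $Z$ be a fair bit, and let $X,N\sim\mathrm{Bern}(\epsilon)$, all independent, with $0<\epsilon<1/2$. Put $Y=X\oplus Z\oplus N$. Each of the six DAGs on the triangle gives $P(Y=1\mid do(X=1))=1/2$.

Now put $Z$ first, and use $X\to Y$ if $Z=0$ and $Y\to X$ otherwise. By (2), the query equals
$$\tfrac12(1-\epsilon)+\tfrac12\big(1-2\epsilon(1-\epsilon)\big)=1-\tfrac32\epsilon+\epsilon^2>\tfrac12.$$
The opposite switch gives $\tfrac32\epsilon-\epsilon^2$. Sec. 1 uses $\epsilon=0.01$. All these values are continuous in $P$. Hence there are generic distributions whose CPDAG bounds are arbitrarily narrow and whose feedback bounds are arbitrarily close to $[0,1]$.

**Example 2: Thm. 2 needs binary variables.** On $X-Y$, let $X$ be uniform on $\{0,1,2\}$. Let $P(Y=1\mid x)$ be $1/4$ for $x\le1$ and $3/4$ otherwise. The CPDAG bounds on $P(Y=1\mid do(X=1))$ are $[1/4,\,5/12]$, and all adaptive masks are constant.

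A feedback model can generate $X$ in two parts. Its noise first decides whether $X=0$. Then $Y$ responds to $\mathbf 1[X\ne0]$. Finally, a nonzero $X$ takes its value from $P(x\mid X\neq0,y)$. This model fits $P$ and gives the query the value $P(Y=1\mid X\ne0)=1/2$.

**Example 3: faithfulness cannot replace genericity.** We use the switching pattern of the three-party process in [2]. Take independent bits $A_i\sim\mathrm{Bern}(1/2)$ and $B_i\sim\mathrm{Bern}(3/4)$, with indices modulo 3. Set $V_i=B_i$ if $(V_{i+1},V_{i+2})=(0,1)$, and $V_i=A_i$ otherwise.

The five cells $000,\ 111,\ {*}01,\ 1{*}0,\ 01{*}$ partition the cube. The unique solution lies in the cell containing $\mathbf A$, with any free coordinate given by $\mathbf B$. Assignments with $0,1,2,3$ ones have probabilities $\frac18,\frac1{16},\frac3{16},\frac18$ each.

Every pair has covariance $-1/256$, and odds ratio $6$ given that the third variable is $0$. So the law is positive and faithful to the triangle. Yet for $\mathbf A=000$ and $\mathbf B=111$, the synchronous update has the cycle $001\to100\to010\to001$, contrary to Thm. 2(b).

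## 6 Conclusions

For generic data, a uniquely solvable masked NCM on the correct skeleton obeys the directed edges of the CPDAG (Thm. 1). With binary variables, its only remaining freedom is to choose among equivalent DAGs adaptively (Thm. 2). We determined when this freedom changes the bounds (Thm. 3) and gave recursions for the new bounds (Thm. 4). The results do not cover models with no solution or several solutions. Classifying feedback inside non-binary chain components remains open.

## A Further Results and Proofs

Write $\langle g\rangle_S$ for the uniform average of $g$ over the coordinates in $S$. It is a function of the other coordinates. Write $\langle g\rangle$ for the average over all coordinates. An *$S$-face* is obtained by fixing all coordinates outside $S$.

Let $I_i$ be the space of mean-zero functions of $v_i$. It contains a function that vanishes nowhere. Let $I_S$ be the span of the products $\prod_{i\in S}\phi_i$ with $\phi_i\in I_i$.

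The *density* of $P$ is $p=P\prod_iq_i$. The *kernels* of a feedback model are
$$\kappa_i(\mathbf v)=q_i\Pr\big(f_i(\mathbf v_{-i},U_i)=v_i\big).$$
The solution equals $\mathbf v$ exactly when every equation holds at $\mathbf v$. By independence, the law has density $p=\prod_i\kappa_i$.

### A.1 Generic distributions and orthogonality

A *type* is the tuple of response sets of some feedback model with a positive law. There are finitely many types. Given a type, let $K_i$ be the affine hull of the *indicators* $q_i\mathbf 1[g(\mathbf v_{-i})=v_i]$, over the responses $g$ of $V_i$. Each $\kappa\in K_i$ depends only on $i$ and its neighbors, and satisfies $\langle\kappa\rangle_i=1$.

Every choice of one response per variable has positive probability, so it has exactly one solution. The average of the product of its indicators counts its solutions. Taking affine combinations in each factor gives
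$$\Big\langle\prod_i\kappa_i\Big\rangle=1\qquad\text{for all }\kappa_i\in K_i.\tag{5}$$

**Lemma 1.** *Fix a type. For each positive function $p$, the map $\kappa\mapsto\langle p\log\kappa\rangle$ has a unique maximizer $\kappa_i[p]$ among the positive members of $K_i$. It is real analytic in $p$. A model of this type with density $p$ has kernels $\kappa_i[p]$.*

*Proof.* The positive members of $K_i$ form a nonempty, bounded, relatively open convex set. The objective has negative definite Hessian and tends to $-\infty$ at the relative boundary. So it has a unique maximizer, which is analytic by the implicit function theorem.

Suppose $p=\prod_j\kappa_j$ is the density of a model, and let $\kappa\in K_i$ be positive. By (5), $p\kappa/\kappa_i$ is a density. Gibbs' inequality gives $\langle p\log(\kappa/\kappa_i)\rangle\le0$, so $\kappa_i=\kappa_i[p]$. ∎

Call a type *full* if
$$p=\prod_i\kappa_i[p]\tag{6}$$
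holds throughout $\mathcal P(\mathcal E)$. For any other type, (6) is a nontrivial analytic equation on the connected open set of probability tables. Its solution set is therefore closed and has measure zero.

**We call $P$ generic if it satisfies (6) only for full types.** By Lemma 1, every feedback model with a generic law has a full type. Fix a full type until the end of App. A.3.

**Lemma 2 (Orthogonality).** *The set $K_i$ contains every function of $v_i$ with mean one. If $V_i$ is independent of the other variables under $p$, then $\kappa_i[p]$ is its marginal density. The set $D_i=K_i-1$ is a linear space containing $I_i$, and for every nonempty $S$,*
$$\Big\langle\prod_{i\in S}d_i\Big\rangle_S\equiv0\qquad\text{for all }d_i\in D_i.\tag{7}$$

*Proof.* Suppose $V_i$ is independent of the rest, with marginal density $\mu_i$. Gibbs' inequality, conditional on $\mathbf v_{-i}$, gives $\langle p\log\kappa_i[p]\rangle\le\langle p\log\mu_i\rangle$. Equality holds only if $\kappa_i[p]=\mu_i$.

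For a product density, (6) says that the two sides have the same sum over $i$. So equality holds for every $i$. Thus all positive marginal densities lie in $K_i$, and so does their affine hull. This proves the first claim, and the same inequality then gives the second. Since $1\in K_i$, the set $D_i$ is linear.

Finally, apply (5) with $\kappa_i=1+t_id_i$ for $i\in S$ and $\kappa_j=q_j\mathbf 1[v_j=w_j]$ for $j\notin S$. The coefficient of $\prod_{i\in S}t_i$ gives (7) on the face $\mathbf w$. ∎

Let $T_i$ be the orthogonal projection onto $D_i$ for the inner product $\langle gg'\rangle$. The maximizer satisfies $\langle pd/\kappa_i[p]\rangle=0$ for all $d\in D_i$. Differentiating at $p=1$, where $\kappa_i[1]=1$, gives
$$\kappa_i[1+t\alpha]=1+t\,T_i\alpha+O(t^2).\tag{8}$$

**Lemma 3.** *(a) If $S$ consists of a vertex and some of its parents in $\mathcal G^*$, then $\alpha=\sum_{i\in S}T_i\alpha$ for all $\alpha\in I_S$.*

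*Now let $a,b,c$ be an unshielded non-collider of $\mathcal G^*$, with middle vertex $b$.*

*(b) For $\alpha\in I_{ab}$ and $\gamma\in I_{bc}$, we have $\langle (T_b\alpha)(T_b\gamma)\rangle_b\equiv0$.*

*(c) For each $\{a,b,c\}$-face there is a decomposition $I_b=J_a\oplus J_c$ with the following property. For $k\in\{a,c\}$, $\phi\in I_k$ and $\psi\in J_k$, the product $\phi\psi$ agrees on that face with a member of $D_k$.*

*Proof.* (a) For small $t$, the density $1+t\alpha$ lies in $\mathcal P(\mathcal E)$. Equations (6) and (8) give $\alpha=\sum_iT_i\alpha$. For $j\notin S$, applying (7) to $S\cup\{j\}$ shows that $T_j\alpha=0$.

(b) For small $s,t$, the density $p=(1+s\alpha)(1+t\gamma)$ lies in $\mathcal P(\mathcal E)$, because the two edges have different heads in $\mathcal G^*$. By Lemma 2, $\kappa_j[p]=1$ for $j\notin\{a,b,c\}$. Members of $K_a$ ignore $v_c$, and $\langle p\rangle_c=1+s\alpha$. Hence $\kappa_a[p]=\kappa_a[1+s\alpha]$, and likewise $\kappa_c[p]=\kappa_c[1+t\gamma]$. By (6), (8) and (a),
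$$\kappa_b[p]=\frac{1+s\alpha}{\kappa_a[1+s\alpha]}\cdot\frac{1+t\gamma}{\kappa_c[1+t\gamma]}=\big(1+sT_b\alpha+O(s^2)\big)\big(1+tT_b\gamma+O(t^2)\big).$$
Take the coefficient of $st$ in $\langle\kappa_b[p]\rangle_b=1$.

(c) The function $T_b\alpha=\alpha-T_a\alpha$ ignores $v_c$, and $T_b\gamma$ ignores $v_a$. On the given face, let $A\subseteq I_b$ be spanned by the slices $v_b\mapsto T_b\alpha$, over all $\alpha$ and $v_a$. Define $C$ similarly from the $T_b\gamma$. By (b), $A\perp C$. Put $J_a=I_b\cap A^\perp$ and $J_c=A$.

Let $\alpha=\phi\psi$ with $\phi\in I_a$ and $\psi\in J_a$. Then $\langle\alpha\,T_b\alpha\rangle_{ab}=0$ on the face. Also $\langle(T_a\alpha)(T_b\alpha)\rangle_{ab}=0$ by (7). Subtracting gives $\langle(T_b\alpha)^2\rangle_{ab}=0$, so $\alpha=T_a\alpha$ on the face. The same argument applies to $c$, since $J_c\perp C$. ∎

### A.2 Proof of Theorem 1

**Part (a) and finiteness.** By Lemma 2, (5) still holds when the indicators for $\mathbf X$ are replaced by those of the constants $\mathbf x$. So every choice of the other responses has exactly one solution. For $\mathbf v$ consistent with $\mathbf x$, it follows that
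$$P^{\mathcal N}(\mathbf v_{\mathbf x})=\prod_{i\notin\mathbf X}\kappa_i[p](\mathbf v)/q_i.\tag{9}$$
This gives at most one query value per type.

**Part (b).** For adjacent $i,j$, write $i\Rightarrow j$ if every member of $D_i$ ignores $v_j$. Equivalently, every response of $V_i$ ignores $v_j$. Since $\langle d\rangle_i=0$ for $d\in D_i$,
$$i\Rightarrow j\quad\text{if and only if}\quad\langle d\beta\rangle_{ij}\equiv0\ \text{ for all }d\in D_i,\ \beta\in I_{ij}.\tag{10}$$
If $i\Rightarrow j$, then $T_i$ vanishes on $I_{ij}$, so $I_{ij}\subseteq D_j$ by Lemma 3(a). By (F3), it suffices to check that $\Rightarrow$ obeys each orientation step.

*Colliders: if $a\to c\leftarrow b$ is unshielded in $\mathcal G^*$, then $a\Rightarrow c$.* Members of $D_a$ ignore $v_b$, and members of $D_b$ ignore $v_a$. So $T_a$ and $T_b$ vanish on $I_{abc}$, and Lemma 3(a) gives $I_{abc}\subseteq D_c$. Choose a nowhere-zero $\phi\in I_b$. For $d\in D_a$ and $\beta\in I_{ac}$, (7) gives $\phi\,\langle d\beta\rangle_{ac}\equiv0$. Apply (10).

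*R1: if $a\Rightarrow b$ and $a,b,c$ is an unshielded non-collider, then $b\Rightarrow c$.* Members of $D_a$ ignore $v_b$, so $J_a=0$ on every face in Lemma 3(c). Hence each $\beta\in I_{bc}$ agrees on each face with a member of $D_c$. Apply (7) and (10).

*R2: if $a\Rightarrow b\Rightarrow c$ and $a,c$ are adjacent, then $a\Rightarrow c$.* Take $d\in D_a$, $\phi\in I_a$, $\eta\in I_c$ and $0\ne\psi\in I_b$. Then $\phi\psi\in D_b$ and $\psi\eta\in D_c$. Since $d$ ignores $v_b$, (7) gives
$$0=\langle d\cdot\phi\psi\cdot\psi\eta\rangle_{abc}=\langle\psi^2\rangle\,\langle d\phi\eta\rangle_{ac}.$$
Apply (10).

*R3: if $a,b,c$ is an unshielded non-collider, $a\Rightarrow e$, $c\Rightarrow e$, and $b,e$ are adjacent, then $b\Rightarrow e$.* Fix the variables outside $\{a,b,c,e\}$, and take the decomposition of Lemma 3(c) at $v_e=0$. Let $\psi\in J_a$, and let $\phi\in I_a$ vanish nowhere. Some member of $D_a$ agrees with $\phi\psi$ at $v_e=0$. It agrees at every $v_e$, because $a\Rightarrow e$.

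For any function $g(v_a)$ and any $\eta\in I_e$, we have $g\eta\in I_e+I_{ae}\subseteq D_e$. So for $d\in D_b$, (7) gives
$$\langle\phi\psi\cdot d\cdot g\eta\rangle_{abe}=0\qquad\text{for every }v_c.$$
Taking $g=\mathbf 1[v_a=z]/\phi$ for each $z$ shows that $\langle d\psi\eta\rangle_{be}=0$ for all $v_a,v_c$. By symmetry this also holds for $\psi\in J_c$, hence for all $\psi\in I_b$. Apply (10).

**Part (c).** For a chain component $\tau$, put $k_\tau=\prod_{i\in\tau}\kappa_i/q_i$. By (b), it depends only on $\tau\cup\mathrm{Pa}(\tau)$. By (a), it sums to one over $\mathbf v_\tau$. Since $P=\prod_\tau k_\tau$, summing out components in reverse topological order gives $k_\tau=P(\mathbf v_\tau\mid\mathbf v_{\mathrm{Pa}(\tau)})$.

Let $\mathbf A\supseteq\mathbf Y$ contain the variables that have a path to $\mathbf Y$ avoiding $\mathbf X$ with no backward edge. Every parent or sibling of a member of $\mathbf A$ lies in $\mathbf A\cup\mathbf X$. The hypothesis excludes siblings in $\mathbf X$. So $\mathbf A$ is a union of chain components, and its equations involve only $\mathbf A\cup\mathbf X$. They are uniquely solvable given $\mathbf x$, by (a). Therefore
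$$P^{\mathcal N}(\mathbf a_{\mathbf x})=\prod_{\tau\subseteq\mathbf A}P(\mathbf v_\tau\mid\mathbf v_{\mathrm{Pa}(\tau)}).$$
This is the same for all feedback models with law $P$, including the acyclic ones. ∎

### A.3 Proof of Theorem 2

For binary $V_i$, put $\chi_i=(-1)^{v_i}$. For an undirected edge $i-j$, let $M_{ji}(\mathbf v)=1$ if some member of $D_i$ changes when $v_j$ is flipped at $\mathbf v$. Otherwise let $M_{ji}(\mathbf v)=0$.

**Step 1: each edge has exactly one direction.** On an $\{i,j\}$-face, members of $D_i$ are combinations of $\chi_i$ and $\chi_i\chi_j$. Thus $M_{ji}$ is constant on the face, and it equals one exactly when some member has a nonzero $\chi_i\chi_j$ coefficient. By (7), $M_{ji}$ and $M_{ij}$ are not both one. Comparing coefficients in $\chi_i\chi_j=T_i(\chi_i\chi_j)+T_j(\chi_i\chi_j)$ now gives
$$M_{ij}+M_{ji}=1,\qquad T_i(\chi_i\chi_j)=M_{ji}\,\chi_i\chi_j.\tag{11}$$
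Let $\mathcal G(\mathbf v)$ keep the directed edges of $\mathcal E$, and orient $j\to i$ when $M_{ji}(\mathbf v)=1$.

**Step 2: property (1) and part (a).** Let $k\ne i$ lie outside $\mathrm{Pa}_i(\mathbf v)$. Then $k$ is a non-neighbor of $i$, a child of $i$ in $\mathcal E$, or a sibling with $M_{ki}(\mathbf v)=0$. In each case, changing $v_k$ at $\mathbf v$ changes no member of $D_i$. For children this is Thm. 1(b).

So the change affects no response of $V_i$. By (11), it also affects no $M_{ji}$, and therefore preserves $\mathrm{Pa}_i$. The responses and the $M_{ji}$ ignore $v_i$ as well. Changing non-parents one at a time proves (1) and (a).

**Step 3: no new colliders.** For an unshielded triple $a-b-c$ in a chain component, Lemma 3(b) and (11) give $M_{ab}M_{cb}\,\chi_a\chi_c\equiv0$. So the triple is never a collider.

**Step 4: no cycles.** By (F1), a directed cycle of $\mathcal G(\mathbf v)$ lies in one chain component. A shortest one has no chord, so by chordality it is a triangle $a\to b\to c\to a$.

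Flipping $v_a$ preserves $\mathrm{Pa}_a$ and $\mathrm{Pa}_c$ by Step 2, and it preserves $M_{ab}$ by Step 1. By symmetry, the triangle is a directed cycle on the whole $\{a,b,c\}$-face. There, (11) gives
$$T_b(\chi_a\chi_b)\;T_c(\chi_b\chi_c)\;T_a(\chi_c\chi_a)\equiv1,$$
which contradicts (7). Hence $\mathcal G(\mathbf v)\in[\mathcal E]$, and we have an adaptive mask.

**Step 5: parts (b) and (c).** Fix the responses and an intervention, and let $\mathbf v$ be the solution. Order the variables topologically for $\mathcal G(\mathbf v)$. By (a) and induction, the first $t$ variables agree with $\mathbf v$ after $t$ synchronous steps. This proves (b).

Now let $\mathbf v$ be arbitrary, and let $S$ be an initial segment of a topological order of $\mathcal G(\mathbf v)$. By (a) and induction along $S$, the observational solution agrees with $\mathbf v$ on $S$ exactly when the equations for $S$ hold at $\mathbf v$. Thus $P(\mathbf v_S)=\prod_{i\in S}\kappa_i(\mathbf v)/q_i$. Take ratios for consecutive segments and use that $P$ is Markov to $\mathcal G(\mathbf v)$. This gives $\kappa_i(\mathbf v)/q_i=P(v_i\mid\mathbf v_{\mathrm{Pa}_i(\mathbf v)})$, and (9) becomes (2).

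**Converse.** Given an adaptive mask, let $f_i(\mathbf v_{-i},u_i)$ be the $u_i$-quantile of $P(\cdot\mid\mathbf v_{\mathrm{Pa}_i(\mathbf v)})$, with $U_i$ uniform on $[0,1]$. By (1), this ignores $v_i$ and all non-neighbors, and it satisfies (a).

Fix the noise. Suppose the equations for a set $S$ hold exactly on the extensions of one assignment $\mathbf v_S$, as they do for $S=\emptyset$. Take an extension $\mathbf v$, and let $i$ be the first vertex outside $S$ in a topological order of $\mathcal G(\mathbf v)$. Its parents lie in $S$, so $f_i$ is constant on all extensions of $\mathbf v_S$. The supposition therefore holds for $S\cup\{i\}$.

By induction the solution is unique, and the same argument applies under interventions. The law is $\prod_iP(v_i\mid\mathbf v_{\mathrm{Pa}_i(\mathbf v)})=P(\mathbf v)$. Independence gives (2), and (b) follows as in Step 5. ∎

### A.4 Proof of Theorem 3

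Assume (ii), and take the adaptive mask of Thm. 2. In each nontrivial component, a source of $\mathcal G(\mathbf v)$ has no parents at all. By (1), it is a source for every $\mathbf v$. A tree without colliders is oriented away from its source, so the mask is constant. Then (2) gives (i).

Suppose (ii) fails. In each of two cases, we construct a feedback model for every $P\in\mathcal P(\mathcal E)$. We then exhibit a $P$ at which its value of $P(Y=1\mid do(X=1))$ exceeds that of every DAG. These values are continuous in $P$, so the inequality persists on a nonempty open set of generic distributions.

*Case 1: some undirected edge $X-Y$ has $q_X\ge3$.* By (F2), choose a DAG whose order on that component $\tau$ begins with $X,Y$. Replace these two mechanisms by those of Example 2, conditioning every probability on $\mathrm{Pa}(\tau)$. Given the parents, the equations successively determine $\mathbf 1[X\ne0]$, $Y$ and $X$. So the solution is unique, and its law is $P$ by the chain rule.

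Take $X$ uniform, $P(Y=1\mid x)$ as in Example 2, and all other variables independent. Every DAG gives $1/4$ or $P(Y=1)$. The new model gives $P(Y=1\mid X\ne0)$, which exceeds both.

*Case 2: all nontrivial components are binary, but one has a parent or a cycle.* In the latter event it contains a triangle, by chordality. Either way, (F2) gives a DAG and an undirected edge $X-Y$ of $\mathcal E$ such that $\mathrm{Pa}_Y=\mathrm{Pa}_X\cup\{X\}$ and some $Z$ lies in $\mathrm{Pa}_X$. Reversing this edge exactly when $Z\ne0$ defines an adaptive mask. Use Example 1, with $\mathbf 1[Z\ne0]$ as the fair bit and all other variables independent.

Both constructions add only the mask entry $Y\to X$ to a DAG in which $Y$ is adjacent to every parent of $X$. They therefore satisfy all constraints of [5, Def. 5] except acyclicity. ∎

### A.5 Proof of Theorem 4

We begin with an observation about a region $R\subseteq\tau$.

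$(\ast)$ *If a DAG in $[\mathcal E]$ directs all edges between $\partial R$ and $R$ into $R$, then its restriction to $R$ has a unique source, and this source is an entry.*

Indeed, a shortest path in $R$ between two sources would contain an unshielded collider. So the source $r$ is unique and reaches all of $R$. Let $j\in\partial R$ have a child $i\in R$, and walk backward along a directed path from $r$ to $i$. Since there is no unshielded collider, each successive vertex is adjacent to $j$, and hence is a child of $j$. Thus $r$ is adjacent to $j$. Together with (F2), this also shows that every region has an entry.

A *state* is a region $R\subseteq\tau$ with an assignment $\mathbf s$ to $\mathrm{Pa}(\tau)\cup\partial R$. A *rule* picks an entry for every state. To run a rule on $\mathbf v$, start from each chain component. Give the picked entry $r$ the parents $\mathrm{Pa}(\tau)\cup\partial R$, and recurse on the components of $R\setminus\{r\}$. These are regions, because their boundaries lie in the clique $\partial R\cup\{r\}$.

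**Lemma 4.** *The maps $\mathbf v\mapsto\mathcal G(\mathbf v)$ produced by rules are exactly the adaptive masks.*

*Proof.* **From rules to masks.** Adjacent vertices stay in one region until one of them is picked, and that one becomes a parent of the other. Regions shrink along edges, and parent sets within $\tau$ are cliques. So $\mathcal G(\mathbf v)\in[\mathcal E]$ by (F1).

For (1), it suffices to change a single value $v_j$ with $j\notin\mathrm{Pa}_i(\mathbf v)$. Follow the chain of regions containing $i$. The value $v_j$ is never read unless $j$ is picked from some region $R$ of this chain before $i$. In that case $j$ is not adjacent to $i$.

Let $R^*$ be the component of $i$ after deleting $j$ and its neighbors from $R$. Any later region strictly containing $R^*$ is connected, so it contains a neighbor of $j$. Its entry is then adjacent to $j$, and so lies outside $R^*$. Hence the chain reaches $R^*$ whatever $v_j$ is. From then on $v_j$ is never read, so $\mathrm{Pa}_i$ is unchanged.

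**From masks to rules.** Call a state $(R,\mathbf s)$ *closed* if, for every $\mathbf v$ extending $\mathbf s$, all edges between $\partial R$ and $R$ point into $R$ in $\mathcal G(\mathbf v)$. The initial states are closed.

At a closed state, $(\ast)$ gives an entry $r$ with $\mathrm{Pa}_r(\mathbf v)=\mathrm{Pa}(\tau)\cup\partial R$ for one extension $\mathbf v$. By (1), this holds for all extensions. Let the rule pick $r$.

For a component $R'$ of $R\setminus\{r\}$, the boundary edges point inward on all extensions of $(\mathbf s,v_r)$. By (1), parent sets in $R'$ depend only on the values on $R'\cup\partial R'\cup\mathrm{Pa}(\tau)$. So the next state is closed. By induction, the rule reproduces the mask. ∎

**Part (a).** Consider decision trees that first read $\mathrm{Pa}(\tau)$ and then read siblings of $X$ one at a time, keeping the siblings read a clique. We claim that the possible maps $\mathbf v\mapsto\mathrm{Pa}_X(\mathbf v)$ are exactly the sets read by such trees.

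Given a tree, let a rule pick the siblings as the tree reads them, and pick $X$ at a leaf. After a clique $\mathbf C$ has been picked, the region containing $X$ has boundary $\mathbf C$. So every pick is an entry, and distinct nodes of the tree give distinct states. Complete the rule arbitrarily and apply Lemma 4.

Conversely, take an adaptive mask. Freeze all variables other than $\mathrm{Pa}(\tau)$ and the siblings of $X$; by (1), they do not affect $\mathrm{Pa}_X$. Suppose $\mathbf c$ assigns $\mathrm{Pa}(\tau)\cup\mathbf C$, and $\mathbf C\subseteq\mathrm{Pa}_X(\mathbf v)$ for all extensions $\mathbf v$ of $\mathbf c$. For one extension, let $Z$ be topologically first among $X$ and its siblings outside $\mathbf C$. The parents of $Z$ are all assigned or frozen, so they are the same for all extensions.

If $Z=X$, then $\mathrm{Pa}_X=\mathrm{Pa}(\tau)\cup\mathbf C$ and the tree stops. Otherwise $Z\to X$ for all extensions, and $\mathbf C\cup\{Z\}$ is a clique by (F1). The tree then reads $Z$. This proves the claim.

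By (2), a tree with leaves $\mathbf c$ gives the value
$$\sum_{\mathbf c}\frac{P(\mathbf y,x,\mathbf c)}{P(x\mid\mathbf c)}=\sum_{\mathbf c}P(\mathbf c)\,P(\mathbf y\mid x,\mathbf c).$$
Recursion (3) maximizes this over trees by backward induction.

**Part (b).** Fix a rule. Distinct components of $R\setminus\{r\}$ are non-adjacent, so the sum of (2) over assignments consistent with $\mathbf x,\mathbf y$ factorizes over them. It is computed by (4), with the rule's entry in place of the maximum.

All terms are nonnegative, so the value of a state is nondecreasing in the values of its successors. Choosing a maximizing entry at every state, from small regions to large, therefore gives an optimal rule. Thm. 2 and Lemma 4 show that its value is the feedback bound.

A chordal graph has at most $n$ maximal cliques. So there are at most $n3^\omega$ pairs of a clique and an assignment to it. Each region is a component of $\mathcal E$ with its boundary deleted, which gives at most $n^23^\omega$ states. The required probabilities are clique marginals, obtained within the stated cost by a junction tree computation. ∎

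### A.6 Proof of Proposition 1

Say that a type *admits* a positive density $p'$ if $p'=\prod_i\kappa_i[p']$ and each $\kappa_i[p']$ lies in the convex hull of the indicators for $V_i$. This is a closed condition on positive densities. By Lemma 1, it holds for the law of every model of that type.

There are finitely many types. So we can choose $\varepsilon$ such that the closed $\varepsilon$-ball around $P$ contains only positive distributions, and every type admitting a point of this ball admits $P$.

A model whose law lies in the ball then has a type admitting $P$. This type is full, because $P$ is generic. Reweighting its responses gives a feedback model with kernels $\kappa_i[p]$ and law $P$. Both models satisfy (9), each with its own density. The maps $\kappa_i[\cdot]$ are analytic, hence Lipschitz on the ball, which gives the bound $L\delta$. ∎
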